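# A SHORT PROOF OF KNYAZEV'S ONE-STEP CONVERGENCE ESTIMATE FOR THE LOBPCG METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of Knyazev's one-step estimate for the Ritz values of the locally optimal block preconditioned conjugate gradient (LOBPCG) method. The estimate concerns a symmetric pencil $B-\mu A$ with $A$ positive definite, a symmetric positive definite preconditioner, and a Ritz value lying strictly between two consecutive eigenvalues. Earlier proofs locate the case of slowest convergence and analyze it in a small invariant subspace. We replace that analysis with one scalar inequality and one completed square, after which the Courant–Fischer principle gives the block estimate. With a different shift, the same proof yields the stronger known estimate for block preconditioned steepest ascent.

**Key words.** symmetric eigenvalue problems, preconditioning, LOBPCG, Ritz values, convergence rate

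**AMS subject classifications.** 65F15, 65N25

## 1. Introduction.

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices, with $A$ positive definite and $B$ possibly indefinite or singular. We number the eigenvalues of the pencil $B-\mu A$ as

$$\mu_1\ge\mu_2\ge\cdots\ge\mu_n=\mu_{\min}.$$

Knyazev's LOBPCG method [3] approximates the $m$ largest of them. Theorem 5.1 of [3] bounds the progress of each Ritz value in one step, in terms of a relative spectral gap and the quality of the preconditioner. Our goal is a simple proof of that theorem.

The proof in [3] transforms an estimate of Neymeyr for preconditioned subspace iterations [8], which in turn rests on his geometric theory for a single vector [6, 7]; see also [4]. The single-vector theory was later shortened twice. Knyazev and Neymeyr [5] integrate a gradient flow of the Rayleigh quotient, and they close by posing the problem of finding a "textbook-level proof." Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou [1] give the simplest proof known to us. They show that a worst pair of consecutive iterates exists, verify a constraint qualification, and derive a cubic equation from the Karush–Kuhn–Tucker conditions. The signs of its coefficients confine the pair to a two-dimensional invariant subspace, where the bound is then computed. Both [1] and [5] treat one vector, so the block theorem needs a further argument.

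Our proof involves no optimization problem and no reduction of dimension, and it treats blocks directly. The only results it takes for granted are the spectral theorem and the Courant–Fischer principle.

Several ingredients come from earlier work. Enclosing the next iterate in a ball around a power-method iterate is Neymeyr's idea [6]. The shift of $B$ is used in [3], where it is traced to [2]. Up to a factor, our matrix $e(B)$ appears in the proof of [5, Theorem 2.7], where it describes the limiting worst case. A square is completed in [1, section 4] to show that the Rayleigh quotient increases. Adding multiples of the constraints to a quadratic form is the usual Lagrangian device, and the use of the minimax principle for block methods is standard. Our contribution is inequality (3.3), together with the observation that a square completed with the weight $e(B)$ then gives the full rate.

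The paper has the following plan. Section 2 recalls the method. Section 3 proves an inequality for two vectors, and section 4 deduces the theorem from it. Section 5 obtains two other known estimates from the same proof.

## 2. Preconditioned block iterations.

Let the preconditioner $T$ be symmetric positive definite, and let $\kappa(TA)$ be the ratio of the largest to the smallest eigenvalue of $TA$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm.

Step $i$ of LOBPCG [3, Algorithm 5.1] starts with vectors $x_1^{(i)},\dots,x_m^{(i)}$ and forms

$$\mu_l^{(i)}=\frac{(x_l^{(i)},Bx_l^{(i)})}{(x_l^{(i)},Ax_l^{(i)})},\qquad r_l^{(i)}=Bx_l^{(i)}-\mu_l^{(i)}Ax_l^{(i)}.$$

It applies the Rayleigh–Ritz method on a trial subspace

$$\mathcal S\supseteq\operatorname{span}\{x_l^{(i)},\ Tr_l^{(i)}:\ l=1,\dots,m\} \tag{2.1}$$

and keeps the $m$ largest Ritz values $\mu_1^{(i+1)}\ge\cdots\ge\mu_m^{(i+1)}$ with their Ritz vectors. In LOBPCG, $\mathcal S$ also contains the previous search directions, but we use only (2.1). By the Courant–Fischer principle,

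$$\mu_j^{(i+1)}=\max_{\substack{\mathcal Y\subseteq\mathcal S\\ \dim\mathcal Y=j}}\ \min_{0\ne y\in\mathcal Y}\frac{(y,By)}{(y,Ay)}. \tag{2.2}$$

Throughout, the current vectors are ordered and normalized Ritz vectors:

$$\mu_1^{(i)}\ge\cdots\ge\mu_m^{(i)},\qquad (x_l^{(i)},Ax_{s}^{(i)})=\delta_{ls},\qquad (r_l^{(i)},x_{s}^{(i)})=0,\qquad 1\le l,s\le m. \tag{2.3}$$

For $i\ge1$ the method produces such vectors. For $i=0$ this is a convention on the starting basis. It is implicit in [3, Theorem 5.1], and Example 4.2 shows that it is needed there.

## 3. An inequality for two vectors.

In this section $A=I$. The main theorem needs the following lemma only for positive definite $B$. Allowing some negative eigenvalues costs one line and gives the stronger estimate of section 5.

**LEMMA 3.1.** *Let $0<b<\mu<a$ and $\kappa>1$, and let $B$ be a symmetric matrix with all eigenvalues in $[-b/\kappa,\,b]\cup[a,\infty)$. Define $\gamma,q\in(0,1)$ and $\nu\in(\mu,a)$ by*

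$$\gamma=\frac{\kappa-1}{\kappa+1},\qquad q=\gamma+(1-\gamma)\frac ba,\qquad \frac{a-\nu}{\nu-b}=q^2\,\frac{a-\mu}{\mu-b}. \tag{3.1}$$

*If vectors $x\neq0$ and $y$ satisfy*

$$(x,(B-\mu I)x)\ge0,\qquad \|y-Bx\|\le\gamma\|(B-\mu I)x\|, \tag{3.2}$$

*then $(y,(B-\nu I)y)>0$.*

*Proof.* Put

$$e(t)=\gamma t+(1-\gamma)b,\qquad h=\frac{\nu-b}{\mu-b}>1.$$

We first show that every eigenvalue $t$ of $B$ satisfies $e(t)>0$ and

$$\frac{t^2(t-\nu)}{e(t)}\ \ge\ h\,e(t)(t-\mu). \tag{3.3}$$

The function $g(t)=(t-\nu)/(t-\mu)$ increases on each side of $\mu$. It has $g(b)=h$ and, by (3.1), $g(a)=q^2h$.

- If $t\ge a$, then $g(t)\ge q^2h$ and $0<e(t)/t\le q$. Hence $t^2g(t)/e(t)^2\ge h$.
- If $t\le b$, then $0<g(t)\le h$. The numbers $e(t)-t=(1-\gamma)(b-t)$ and $e(t)+t=(1+\gamma)(t+b/\kappa)$ are nonnegative and not both zero, so $e(t)>0$ and $|t|\le e(t)$. Hence $t^2g(t)/e(t)^2\le h$.

Multiplication by $e(t)(t-\mu)$, which is positive in the first case and negative in the second, gives (3.3).

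The right-hand side of (3.3) equals $h\gamma(t-\mu)^2+h\,e(\mu)(t-\mu)$. With $u=Bx$, the spectral theorem and the first condition in (3.2) therefore give

$$(u,e(B)^{-1}(B-\nu I)u)\ \ge\ h\gamma\|(B-\mu I)x\|^2. \tag{3.4}$$

The matrix $F=e(B)/e(\nu)$ is positive definite, and

$$F-I=\frac{\gamma}{e(\nu)}(B-\nu I),\qquad I-F^{-1}=\gamma\,e(B)^{-1}(B-\nu I).$$

We complete the square, and then use (3.4) and the second condition in (3.2):

$$\begin{aligned}
\frac{\gamma}{e(\nu)}\,(y,(B-\nu I)y)
&=\|F^{1/2}y-F^{-1/2}u\|^2+(u,(I-F^{-1})u)-\|y-u\|^2\\
&\ge (h-1)\,\gamma^2\,\|(B-\mu I)x\|^2 .
\end{aligned}$$

The last expression is positive, since $h>1$, $x\ne0$, and $\mu$ is not an eigenvalue of $B$. $\square$

The lemma requires $\mu$ only to be a lower bound for the Rayleigh quotient of $x$. We can therefore apply it with the same $\mu$ and $\nu$ to all vectors of a subspace.

## 4. The convergence rate estimate.

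Theorem 5.1 of [3] is the case $k=j$ of the following statement. There the hypothesis is imposed for all $j=1,\dots,m$ together, while we need it only for the index in question.

**THEOREM 4.1.** *In the setting of section 2, suppose that $\mu_k>\mu_j^{(i)}>\mu_{k+1}$ for some $j\le m$ and $k<n$. Then $\mu_j^{(i+1)}>\mu_j^{(i)}$ and*

$$\frac{\mu_k-\mu_j^{(i+1)}}{\mu_j^{(i+1)}-\mu_{k+1}}\ \le\ q_k^2\,\frac{\mu_k-\mu_j^{(i)}}{\mu_j^{(i)}-\mu_{k+1}}, \tag{4.1}$$

*where*

$$q_k=1-\frac{2}{\kappa(TA)+1}\,\frac{\mu_k-\mu_{k+1}}{\mu_k-\mu_{\min}}. \tag{4.2}$$

*Proof.* We begin with the usual normalizations. Fix $\kappa>\kappa(TA)$ and put $\gamma=(\kappa-1)/(\kappa+1)$. Scaling $T$ does not affect (2.1), so we may assume that the eigenvalues of $TA$ lie in $[1-\gamma,1+\gamma]$. After the substitutions

$$x\to A^{1/2}x,\qquad B\to A^{-1/2}BA^{-1/2},\qquad T\to A^{1/2}TA^{1/2},$$

we have $A=I$ and $\|I-T\|\le\gamma$.

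Next fix $\sigma<\mu_{\min}$ and replace $B$ by the positive definite matrix $B-\sigma I$. This lowers all eigenvalues and Ritz values by $\sigma$ and leaves the Ritz vectors $x_l=x_l^{(i)}$ and the residuals $r_l=r_l^{(i)}$ unchanged. Set

$$a=\mu_k-\sigma,\qquad b=\mu_{k+1}-\sigma,\qquad \theta_l=\mu_l^{(i)}-\sigma,\qquad \mu=\theta_j.$$

The spectral hypotheses of Lemma 3.1 hold. Let $q$ and $\nu$ be as in (3.1), so that

$$q=1-\frac{2}{\kappa+1}\,\frac{\mu_k-\mu_{k+1}}{\mu_k-\sigma}. \tag{4.3}$$

For any nonzero $c\in\mathbb R^j$, define

$$x=\sum_{l=1}^jc_lx_l,\qquad r=\sum_{l=1}^jc_lr_l,\qquad y=\sum_{l=1}^jc_l(\theta_lx_l+Tr_l)=Bx-(I-T)r. \tag{4.4}$$

By (2.3), $x\ne0$, and the two terms on the right of

$$(B-\mu I)x=r+\sum_{l=1}^jc_l(\theta_l-\mu)x_l$$

are orthogonal. Thus

$$(x,(B-\mu I)x)=\sum_{l=1}^jc_l^2(\theta_l-\mu)\ge0,\qquad \|y-Bx\|\le\gamma\|r\|\le\gamma\|(B-\mu I)x\|.$$

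Lemma 3.1 gives $(y,By)>\nu(y,y)$, and in particular $y\ne0$. The range of the linear map $c\mapsto y$ is therefore a $j$-dimensional subspace of $\mathcal S$ on which the Rayleigh quotient exceeds $\nu$. By (2.2),

$$\mu_j^{(i+1)}-\sigma>\nu>\mu=\mu_j^{(i)}-\sigma.$$

Since $(a-t)/(t-b)$ decreases for $t>b$, the definition of $\nu$ yields (4.1) with the factor (4.3) in place of $q_k$. Neither fraction in (4.1) depends on $\sigma$ or $\kappa$, so we may let $\sigma\uparrow\mu_{\min}$ and $\kappa\downarrow\kappa(TA)$. $\square$

This completes the proof of the theorem of [3]. The next example explains the convention (2.3) for $i=0$.

*Example* 4.2. Let $A=T=I$, $B=\operatorname{diag}(3,2,1,0)$, and $m=2$. With $z=(1,0,0,0)^T$ and $v=(0,\varepsilon,1,\varepsilon)^T$, start from $z+v/2$ and $z+2v$, which are not Ritz vectors. As $\varepsilon\downarrow0$, their Rayleigh quotients tend to $13/5\in(\mu_2,\mu_1)$ and $7/5\in(\mu_3,\mu_2)$. The first trial subspace is spanned by $z$, $v$, and $(0,1,0,-1)^T$, and its second Ritz value is $1+\varepsilon\sqrt{2/(1+2\varepsilon^2)}$. For $j=k=2$, the left-hand side of (4.1) tends to infinity while the right-hand side stays bounded. The numbers $\mu_j^{(0)}$ in the theorem must therefore be read as Ritz values.

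## 5. Two further estimates.

We have not yet used the negative eigenvalues that Lemma 3.1 allows. Doing so gives the factor obtained for preconditioned steepest descent (ascent, in our notation) by Neymeyr [9], through a reduction to three dimensions, and extended to blocks by Neymeyr and Zhou [10].

**COROLLARY 5.1.** *Under the assumptions of Theorem 4.1, estimate (4.1) holds with $q_k$ replaced by*

$$\frac{1-\xi_k}{1+\xi_k}\le q_k,\qquad \xi_k=\frac1{\kappa(TA)}\,\frac{\mu_k-\mu_{k+1}}{\mu_k-\mu_{\min}}. \tag{5.1}$$

*Proof.* In the proof of Theorem 4.1, the condition $\sigma<\mu_{\min}$ served only to ensure that $b>0$ and $\mu_{\min}-\sigma\ge-b/\kappa$. Both inequalities hold for every

$$\sigma<\sigma_*=\frac{\kappa\mu_{\min}+\mu_{k+1}}{\kappa+1}.$$

Since

$$(\kappa+1)(\mu_k-\sigma_*)=\kappa(\mu_k-\mu_{\min})+(\mu_k-\mu_{k+1}),$$

the factor (4.3) tends to $(1-\xi_k)/(1+\xi_k)$ as $\sigma\uparrow\sigma_*$ and then $\kappa\downarrow\kappa(TA)$. This limit is at most $q_k$ because $\sigma_*\ge\mu_{\min}$. $\square$

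The vectors $y$ in (4.4) are combinations of fixed-step iterates, so the proof also covers the fixed-step method. For $j=m=1$, the next statement is the bound studied in [1, 4, 5]. As in [1], the preconditioner need not be symmetric.

**COROLLARY 5.2.** *Let $T$ be any real matrix with $\|I-A^{1/2}TA^{1/2}\|\le\gamma_0<1$. Assume (2.3) and $\mu_k>\mu_j^{(i)}>\mu_{k+1}$. Then the vectors*

$$x_l^{(i)}+\frac{Tr_l^{(i)}}{\mu_l^{(i)}-\mu_{\min}},\qquad l=1,\dots,j, \tag{5.2}$$

*are linearly independent. The smallest Ritz value on their span is at least $\mu_j^{(i)}$ and satisfies (4.1) in place of $\mu_j^{(i+1)}$, with $q_k$ replaced by*

$$1-(1-\gamma_0)\frac{\mu_k-\mu_{k+1}}{\mu_k-\mu_{\min}}.$$

*Proof.* Reduce to $A=I$ without scaling $T$. For $\sigma=\mu_{\min}$, the vectors $\theta_lx_l+Tr_l$ are positive multiples of (5.2). If $y=0$ in (4.4), then

$$0=(y,r)=(Tr,r)\ge(1-\gamma_0)\|r\|^2.$$

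Hence $r=0$, so $\sum c_l\theta_lx_l=0$ and $c=0$. This proves independence.

For $\sigma<\mu_{\min}$, $\gamma\in(\gamma_0,1)$, and $\kappa=(1+\gamma)/(1-\gamma)$, the proof of Theorem 4.1 gives $(y,By)>\nu(y,y)$ for each $c\neq0$. Keep $c$ fixed and let $\sigma\uparrow\mu_{\min}$ and $\gamma\downarrow\gamma_0$. $\square$

All proofs above remain valid for Hermitian matrices in complex space, with $c\in\mathbb C^j$ and $|c_l|^2$ in place of $c_l^2$.

The factors in Corollaries 5.1 and 5.2 are known to be sharp for steepest ascent [9] and for the fixed-step method [5], respectively, and we do not reprove this. Like the theorem of [3], our estimates ignore the previous search directions of LOBPCG. They do not establish the faster conjugate gradient rate conjectured in [3, (5.5)], and they deteriorate for clustered eigenvalues; see [11] for estimates designed for clusters.

## 6. Conclusion.

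We summarize what has been shown.

- Theorem 5.1 of [3] follows, with its original factor, from the scalar inequality (3.3), one completed square, and the Courant–Fischer principle.
- The argument is the same for one vector and for a block. For one vector, we offer it as the elementary proof of the fixed-step bound asked for in [5].
- A larger shift in the same argument gives the steepest ascent estimates of [9, 10].
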